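# Which Repeated Games Can Be Played with Limited Randomness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubáček, Naor and Ullman found one class of games whose $n$-stage repetitions need $\Omega(n)$ entropy in every Nash equilibrium, and another in which constant entropy on the equilibrium path is enough. Arthaud later proved that the entropy needed by all players together is either $O(1)$ or $\Omega(n)$.

We study exact Nash equilibria when only the realized actions are observed. We give a criterion for constant entropy that applies to every finite game and contains both theorems of Hubáček, Naor and Ullman. The criterion involves an infinite iteration, and no terminating test can replace it: for three players and real algebraic payoffs, the problem is equivalent to the halting problem. For three players and integer payoffs, it is at least as hard as Hilbert's tenth problem over the rationals.

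We also show that the zero–one law fails for individual players. For every rational $\gamma\in(0,1/2]$ there is a five-player game in which the least equilibrium entropy of a designated player is $\Theta(n^\gamma)$.

## 1 Introduction

Nash's theorem assumes that players can randomize, and a game played $n$ times may call for fresh randomness at every stage. Budinich and Fortnow [BF11] showed that repeated matching pennies does.

Hubáček, Naor and Ullman [HNU15] proved two general theorems. If every equilibrium of the stage game pays each player his minmax value, and player $i$ needs entropy $\beta_i$ in the stage game, then he needs $n\beta_i$ in the repeated game. If instead every player exceeds his minmax value in some stage equilibrium, then constant entropy on the equilibrium path suffices. They asked for a characterization covering the remaining games.

The strongest subsequent result we know of is due to Arthaud [Art23]. He gave characterizations of constant-entropy play and proved a zero–one law: either there are equilibria in which all players use $O(1)$ entropy, or in every equilibrium some player uses $\Omega(n)$.

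We ask two further questions. Can one tell from the payoffs which alternative holds? And does the law apply to each player separately, as the lower bound of [HNU15] does? In general the answer to both is no.

### 1.1 Our Results

Throughout, equilibria are exact and players are computationally unbounded. As in [HNU15], the players observe past actions and nothing else.

**A criterion for all games.** From the stage game we define a set of *flexible* players. They turn out to be the players who exceed their minmax value in some equilibrium of some finite repetition.

**Theorem 1 (informal).** *Consider the pure action profiles at which every inflexible player best responds and receives his minmax value. A finite game has constant-entropy equilibria if and only if some average of these profiles gives every player at least his pure minmax value. Otherwise the players together need linear entropy.*

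The full statement also treats entropy on the equilibrium path and gives a lower bound for each player. Theorem 1 of [HNU15] is the case in which nobody is flexible. Their Theorem 2 falls under the case in which everybody is.

**The case of three players.** For two players the criterion is a finite test. With a third player it encodes Diophantine equations.

**Theorem 2 (informal).** *No algorithm distinguishes three-player games with real algebraic payoffs that have constant-entropy equilibria from those in which two players must each toss a fair coin at every stage. For integer payoffs, such an algorithm would decide whether a polynomial has a rational zero.*

The first assertion rests only on classical results. Two recent preprints [Ope26, BB26] state that the existence of rational zeros is undecidable. Granting either one, our problem is undecidable for integer payoffs too.

The source of the hardness is that a player who mixes must be *exactly* indifferent. The continuation payoffs available to make him indifferent may lie in a countable subgroup of the reals. Whether they can do so is then an arithmetic property of the other players' probabilities.

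**The randomness of a single player.** An individual player can have infinitely many growth rates between constant and linear.

**Theorem 3 (informal).** *For every rational $\gamma\in(0,1/2]$ there is a five-player game with integer payoffs in which the least entropy of a designated player, over all equilibria of the $n$-stage game, is $\Theta(n^\gamma)$.*

### 1.2 Other Related Work

The constant-or-linear dichotomy in Theorem 1 is Arthaud's; see also the summary in [OR24]. We reprove it together with our criterion. As we recall it, his characterization for more than two players assumes that the mixed actions themselves are observed. We did not have his text at hand, and no proof below depends on it.

Enlarging a set of players round by round is the method of Smith [Smi95] and González-Díaz [Gon06] for finite-horizon folk theorems. We add a group of exactly attainable transfers to that iteration. The use of a final block of stages as a reward comes from Benoît and Krishna [BK87], and the one-stage decomposition from Abreu, Pearce and Stacchetti [APS90].

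Datta [Dat03] encoded polynomial equations in equilibria of three-player games. Reductions with a fallback equilibrium appear in Conitzer and Sandholm [CS08]. Ummels and Wojtczak [UW11] proved undecidability results for equilibria of stochastic games, whereas our games have a single state.

The upper bound in Theorem 3 uses orthogonal transfers, in the manner of Blackwell [Bla56] and of Fudenberg, Levine and Maskin [FLM94]. Fractional exponents also occur in the convergence rates of discounted equilibrium payoffs [HT16].

## 2 Notation and Background

### 2.1 Game Theoretic Background

Let $G=\langle N,(A_i),(u_i)\rangle$ be a finite game and let $A=\prod_iA_i$. A mixed profile $\alpha$ is a product distribution on $A$. Functions on $A$ are extended to mixed profiles by taking expectations. The *minmax* and *pure minmax* values of player $i$ are
$$v_i=\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i}),\qquad \bar v_i=\min_{a_{-i}}\max_{a_i}u_i(a_i,a_{-i}).$$
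**We shift payoffs so that $v_i=0$ for all $i$.**

In the $n$-stage game $G^n$, a strategy $\sigma_i$ assigns a mixed action $\sigma_i(h)$ to each history $h$ of fewer than $n$ action profiles. A history is *on the path* of $\sigma$ if it has positive probability. We use total payoffs rather than averages. Let $W_n\subseteq\mathbb R^N$ be the set of Nash equilibrium payoffs of $G^n$, with $W_0=\{0\}$.

**Definition 1 (entropy).** For each terminal history, sum the Shannon entropies $H(\sigma_i(h))$ over its $n$ proper prefixes $h$.

- The *entropy* $H(\sigma_i)$ is the maximum of this sum over all terminal histories.
- The *effective entropy* $H_i^{\rm eff}(\sigma)$ is its maximum over terminal histories on the path.
- The *average entropy* $H_i^{\rm avg}(\sigma)$ is its expectation.

The first two notions are from [HNU15]. Clearly $H_i^{\rm avg}(\sigma)\le H_i^{\rm eff}(\sigma)\le H(\sigma_i)$. We say that $G$ *has constant-entropy equilibria* if, for some $c$, every $G^n$ has a Nash equilibrium with $H(\sigma_i)\le c$ for all $i$.

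The following standard lemma is proved in Appendix A.

**Lemma 1.** *The sets $W_n$ are nonempty, consist of nonnegative vectors, and satisfy $W_n+W_m\subseteq W_{n+m}$. A vector $w$ lies in $W_{n+1}$ if and only if there are a mixed profile $\alpha$ and a map $z:A\to W_n$ such that for every player $i$,*
$$u_i(a_i,\alpha_{-i})+z_i(a_i,\alpha_{-i})=w_i\quad\text{for all }a_i\in\operatorname{supp}\alpha_i,\tag{1}$$
$$u_i(a_i,\alpha_{-i})\le w_i\quad\text{for all }a_i\in A_i.\tag{2}$$
*If $h$ is a nonterminal history on the path of an equilibrium $\sigma$, then the continuation of $\sigma$ at $h$ is an equilibrium. Moreover, (1) and (2) hold for $\alpha=\sigma(h)$, with $w$ and $z(a)$ the continuation payoffs at $h$ and at $(h,a)$ for $a\in\operatorname{supp}\alpha$.*

### 2.2 Number Theoretic Background

We use three classical facts.

- The halting problem many-one reduces to deciding whether an integer polynomial has a zero in positive integers [Mat70].
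- First-order statements about the ordered field of reals, with algebraic parameters, are decidable [Tar51]. A real algebraic number is given by its minimal polynomial and an isolating interval.
- A positive integer is a sum of three integer squares if and only if it is not of the form $4^s(8t+7)$ (Legendre).

Let $\Lambda=\mathbb Z[1/2]$ be the ring of dyadic rationals. Appendix B derives the following normal forms.

**Lemma 2.** *From an integer polynomial $P$ one can compute:*

*(a) a system of equations of the forms $\nu_j=1$, $\ \nu_j+\nu_k=\nu_l$ and $\nu_j\nu_k=\nu_l$, which is solvable in $\Lambda\cap[1,\infty)$ if and only if $P$ has a zero in positive integers;*

*(b) a system of homogeneous quadratic equations and homogeneous weak linear inequalities with integer coefficients, which has a nonzero nonnegative rational solution if and only if $P$ has a rational zero.*

## 3 Low-Entropy Nash Equilibria of Arbitrary Finite Games

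**Definition 2 (flexible players).** Let $S\subseteq N$ and let $\Delta$ be an additive subgroup of $\mathbb R^N$. Write $E(S,\Delta)$ for the set of vectors $w$ for which some $\alpha$ and some $z:A\to\Delta$ satisfy (1) for all $i\in N$ and (2) for all $i\notin S$.

Starting from $F_0=\emptyset$ and $\Gamma_0=\{0\}$, put $E_j=E(F_j,\Gamma_j)$ and
$$F_{j+1}=F_j\cup\{i: w_i>0\text{ for some }w\in E_j\},\qquad \Gamma_{j+1}=\Gamma_j+\langle w-w':w,w'\in E_j\rangle,$$
where $\langle\cdot\rangle$ denotes the generated group. Let $F=\bigcup_jF_j$ and $\Gamma=\bigcup_j\Gamma_j$. The players in $F$ are *flexible*.

Note that $E_0=W_1$. Since $N$ and $A$ are finite, $E(F,\Gamma)=\bigcup_jE_j$. Hence
$$w,w'\in E(F,\Gamma)\quad\Longrightarrow\quad w-w'\in\Gamma\ \text{ and }\ w_i\le0\text{ for all }i\notin F.\tag{3}$$

**Proposition 1.** *Player $i$ is flexible if and only if $w_i>0$ for some $n$ and some $w\in W_n$.*

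*Proof.* Let $F^*$ be the set of players with the latter property. Let $\Gamma^*=\bigcup_n(W_n-W_n)$, which is a group because $W_n+W_m\subseteq W_{n+m}$.

We show by induction that $F_j\subseteq F^*$ and $\Gamma_j\subseteq\Gamma^*$. Take $w,w'\in E_j$, with associated maps $z,z'$. Write each of the finitely many values of $z$ and $z'$ as $y'_l-y_l$ with $y_l,y'_l\in W_{n_l}$.

Let $y$ be the sum of all the $y_l$ and of enough further equilibrium payoffs that $w_i+y_i$ and $w'_i+y_i$ exceed $\max u_i$ for every $i\in F^*$. For a suitable $n$, the set $W_n$ contains $y$ and all the vectors $y+z(a)$ and $y+z'(a)$.

Now $w+y$ satisfies (1) with the map $y+z$. It satisfies (2) for $i\in F_j$ by the choice of $y$, and for $i\notin F_j$ because $y_i\ge0$. So $w+y\in W_{n+1}$, and likewise $w'+y\in W_{n+1}$. Thus $w-w'\in\Gamma^*$, and $w_i>0$ implies $i\in F^*$. This completes the induction and gives $F\subseteq F^*$.

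For the converse, fix $e\in W_1$. By (3), $e_i=0$ for $i\notin F$. We show by induction that $W_n\subseteq ne+\Gamma$, which is clear for $n=0$. Let $w\in W_{n+1}$, with $\alpha$ and $z$ as in Lemma 1. The map $z-ne$ takes values in $\Gamma$, so $w-ne\in E(F,\Gamma)$. By (3), $w-(n+1)e\in\Gamma$, and also $w_i\le0$ for $i\notin F$. Hence $F^*\subseteq F$. ∎

Call a mixed profile $\alpha$ *admissible* if
$$u_i(\alpha)=\max_{a_i}u_i(a_i,\alpha_{-i})=0\qquad\text{for every }i\notin F.$$
By Proposition 1, inflexible players receive $0$ in every equilibrium. By Lemma 1, every profile played on the path of an equilibrium is therefore admissible.

Let $\Pi$ be the convex hull of the vectors $u(a)$ over the admissible *pure* profiles $a$. It may be empty.

**Theorem 1.** *Let $G$ be a finite game with minmax values normalized to $0$.*

*(a) If $\Pi$ contains a vector $\pi\ge\bar v$, then $G$ has constant-entropy equilibria. Otherwise there is $\delta>0$ such that $\sum_iH(\sigma_i)\ge\delta n$ for every equilibrium $\sigma$ of every $G^n$.*

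*(b) If $\Pi$ contains a vector $\pi\ge0$, then for some $c$ every $G^n$ has an equilibrium with $H^{\rm eff}_i(\sigma)\le c$ for all $i$. Otherwise there is $\delta>0$ such that $\sum_iH_i^{\rm avg}(\sigma)\ge\delta n$ for every equilibrium $\sigma$ of every $G^n$.*

*(c) Every equilibrium of $G^n$ satisfies $H_i^{\rm avg}(\sigma)\ge n\beta_i^*$. Here $\beta_i^*$ is the infimum of $\mathbf E_{\alpha\sim\mu}H(\alpha_i)$ over finitely supported distributions $\mu$ on admissible profiles with $\mathbf E_{\alpha\sim\mu}u(\alpha)\ge0$.*

*Proof.* Let $U=\max_{i,a}|u_i(a)|$. Distances are in the maximum norm.

*Lower bounds.* Given an equilibrium $\sigma$, let $\mu$ be the law of the profile $\sigma(h)$ played at a uniformly random stage. It is supported on admissible profiles, and the average payoff $\bar u=\mathbf E_\mu u(\alpha)$ is nonnegative. This proves (c).

Write $H(\alpha)=\sum_iH(\alpha_i)$, and let $\hat a$ consist of a most likely action of each player. Since $1-\alpha_i(\hat a_i)\le-\log_2\alpha_i(\hat a_i)\le H(\alpha_i)$, a sample from $\alpha$ differs from $\hat a$ with probability at most $H(\alpha)$. Therefore
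$$\|u(\alpha)-u(\hat a)\|\le2UH(\alpha),\qquad \max_{a_i}u_i(a_i,\alpha_{-i})\ge\bar v_i-2UH(\alpha).\tag{4}$$

The admissible profiles form a closed set and $A$ is finite. So there is $\varepsilon_0\in(0,1]$ such that $\hat a$ is admissible whenever $\alpha$ is admissible and $H(\alpha)<\varepsilon_0$. If $\Pi$ is empty, both lower bounds hold with $\delta=\varepsilon_0$.

Otherwise $\operatorname{dist}(u(\alpha),\Pi)\le CH(\alpha)$ for every admissible $\alpha$, where $C=2U/\varepsilon_0$. By convexity,
$$\operatorname{dist}(\bar u,\Pi)\le\frac Cn\sum_iH_i^{\rm avg}(\sigma).\tag{5}$$
If the compact set $\Pi$ misses the nonnegative orthant, it has positive distance from it. As $\bar u\ge0$, (5) gives the lower bound in (b).

For (a), put $\varepsilon=\frac1n\sum_iH(\sigma_i)$. This bounds the entropy per stage along *every* history. By (4), a player $i$ who deviates to a stage best response at every history averages at least $\bar v_i-2U\varepsilon$. Hence $\bar u_i\ge\bar v_i-2U\varepsilon$.

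By (5), $\Pi$ then contains a vector $\pi$ with $\pi_i\ge\bar v_i-2C\varepsilon$ for all $i$. If $\Pi$ contains no vector $\ge\bar v$, compactness bounds $\varepsilon$ away from $0$.

*Upper bounds.* Write $\pi=\sum_a\lambda_au(a)$ as a convex combination over admissible pure profiles. For $t=1,2,\dots$, choose $a^t$ among these to maximize $t\lambda_a-|\{s<t:a^s=a\}|$. These quantities sum to $1$, so the maximum is positive.

The deficits $t\lambda_a-|\{s\le t:a^s=a\}|$ therefore stay above $-1$. They sum to $0$, so each has absolute value at most $|A|$. Consequently any $\ell$ consecutive profiles pay player $i$ at least $\ell\pi_i-C'$, where $C'=2|A|^2U$.

By Proposition 1 and concatenation, some $G^m$ has an equilibrium $\tau$ that pays each flexible player at least $C'+2U$. For $n<m$, repeat a stage equilibrium. For $n\ge m$, prescribe $a^1,\dots,a^{n-m}$ followed by $\tau$.

In case (a), suppose the first deviation occurs before $\tau$ begins and is made by a single player $i$. The others then play a pure profile holding him to $\bar v_i$ through stage $n-m$, and a mixed profile holding him to $0$ in the last $m$ stages. All unspecified actions are pure.

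Suppose $i$ deviates at stage $n-m-\ell$. From that stage on he gets at most $U+\ell\bar v_i$. If $i\in F$, conforming gives him at least
$$-U+(\ell\pi_i-C')+(C'+2U)\ge U+\ell\bar v_i.$$
If $i\notin F$, the existence of an admissible pure profile gives $\bar v_i=0$. He then gets at most $0$ by deviating, and $0$ by conforming.

So this is an equilibrium. Nobody randomizes before the last $m$ stages, and hence $H(\sigma_i)\le m\log_2|A_i|$.

In case (b), punish with mixed minmax profiles throughout. The same comparison holds with $0$ in place of $\bar v_i$, and on the path only the last $m$ stages are random. ∎

**The two theorems of [HNU15].** If every stage equilibrium pays the minmax profile, then $E_0=\{0\}$ and $F=\emptyset$. The admissible profiles are then the stage equilibria, and (c) gives their bound $n\beta_i$. If every player exceeds his minmax value in some stage equilibrium, then $F=N$. Every profile is admissible, so $\Pi\supseteq W_1$, and (b) gives constant effective entropy.

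**Evaluating the criterion.** Suppose the payoffs are algebraic. With two players $F$ is computable. If $F_1=\emptyset$, then $F=\emptyset$. If $F_1$ contains one player, the other is flexible exactly when he has a positive payoff somewhere, as a pure profile at which he best responds shows.

With any number of players, Proposition 1 and Tarski's theorem let us enumerate the members of $F$. The set $\Pi$ only grows when players are added to $F$. So the games with constant-entropy equilibria form a recursively enumerable set.

## 4 Recognizing Low-Entropy Three-Player Games

### 4.1 Matching Pennies with Constraints

Our constructions share a component played by Rowena (player 1) and Colin (player 2). Let $X$ be the set of action profiles of the other players. Fix a finite nonempty set $Y$, a number $b\in\{0,1\}$, and a finite nonempty family $\mathcal G$ of *constraints* $g:X\times Y\to[-\frac14,\frac14]$. When the others play $x$, Rowena (rows) and Colin (columns) receive:

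| | $\mathsf H$ | $\mathsf T$ | $\mathsf{ok}$ | $g\in\mathcal G$ |
|---|---|---|---|---|
| $\mathsf H$ | $1,-1$ | $-1,1$ | $b,-1$ | $0,-1$ |
| $\mathsf T$ | $-1,1$ | $1,-1$ | $b,-1$ | $0,-1$ |
| $y\in Y$ | $-1,0$ | $-1,0$ | $b,0$ | $-1,\ g(x,y)$ |

For either player, the uniform mixture of $\mathsf H$ and $\mathsf T$ guarantees at least $0$ and holds the opponent to $0$. So $v_1=v_2=0$.

**Lemma 3.** *Fix a distribution $\xi$ on $X$. Rowena and Colin best respond to each other in exactly two cases:*

- *(pennies) both mix uniformly on $\{\mathsf H,\mathsf T\}$, with payoffs $(0,0)$;*
- *(checked) Colin plays $\mathsf{ok}$, and Rowena plays a distribution $\eta$ on $Y$ with $g(\xi,\eta)\le0$ for all $g\in\mathcal G$, with payoffs $(b,0)$.*

*Proof.* Both cases are mutual best responses by inspection. Conversely, let Colin play $\mathsf{ok}$ with probability $o$. An action in $Y$ pays Rowena $bo-(1-o)$, while her uniform mixture pays $bo$.

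If she uses $Y$, it follows that $o=1$. Then $\mathsf{ok}$ must pay Colin at least $0$, so she uses only $Y$, and no $g$ can pay him more than $0$.

If she does not use $Y$, then Colin uses only $\mathsf H$ and $\mathsf T$, and the two play matching pennies. ∎

Consider an equation or weak inequality that is affine separately in $\eta$ and in each other player's mixed action. After scaling, it can be imposed by at most two constraints. We will specify $\mathcal G$ by listing such conditions.

### 4.2 From Equilibria to Arithmetic

Take $b=1$ and add a third player, Paula. Her action set $X$ has at least two elements, one of which is called $x_0$. Fix a function $f:X\times Y\to\mathbb R_{\ge0}$. Her payoff from action $x$ is as follows.

- If Rowena and Colin both play in $\{\mathsf H,\mathsf T\}$, she gets $1$ when $x=x_0$ and $0$ otherwise.
- If they play $(y,\mathsf{ok})$ with $y\in Y$, she gets $f(x,y)$.
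- In all other cases she gets $0$.

Thus $v_3=\bar v_3=0$. The table also gives $\bar v_1=0$ and $\bar v_2\le\frac14$.

For a distribution $\eta$ on $Y$, let $I(\eta)=\sum_y\Lambda\,\eta(y)$. This is a $\Lambda$-module containing $1$. Call $(\xi,\eta)$ a *witness* if $g(\xi,\eta)\le0$ for all $g\in\mathcal G$ and
$$f(x,\eta)-f(x',\eta)\in I(\eta)\qquad\text{for all }x,x'\in\operatorname{supp}\xi.$$

**Proposition 2.** *If a witness exists, the game has constant-entropy equilibria. Otherwise, in every equilibrium of every $G^n$, Rowena and Colin mix uniformly on $\{\mathsf H,\mathsf T\}$ at every stage on the path.*

*Proof.* Suppose there is no witness. We show by induction that $W_n\subseteq\{0\}^2\times\Lambda$. Decompose $w\in W_{n+1}$ as in Lemma 1. Since $z_1=z_2=0$, Rowena and Colin best respond to each other, so Lemma 3 applies.

In the checked case, Paula's equations (1) say that
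$$f(x,\eta)+\sum_y\eta(y)\,z_3(y,\mathsf{ok},x)$$
is constant on $\operatorname{supp}\xi$. This would make $(\xi,\eta)$ a witness. So the pennies case holds. Then $w_1=w_2=0$, and $w_3$ is an integer plus the average of four elements of $\Lambda$. This completes the induction. By Lemma 1, the same argument applies at every history on the path.

Now suppose $(\xi,\eta)$ is a witness. We use (3) to show that all three players are flexible.

Pennies together with $x_0$ is a stage equilibrium with payoff $(0,0,1)$, so Paula is flexible. Pennies together with another action of hers then shows that $(0,0,0)\in E(F,\Gamma)$. Hence $(0,0,1)\in\Gamma$.

If $(0,0,\lambda)\in\Gamma$, use the latter profile and let $z$ be this vector when Rowena plays $\mathsf H$, and zero otherwise. This puts $(0,0,\lambda/2)$ in $E(F,\Gamma)$, and so in $\Gamma$. Therefore $\{0\}^2\times\Lambda\subseteq\Gamma$.

Fix $x'\in\operatorname{supp}\xi$. For each $x\in\operatorname{supp}\xi$, write $f(x',\eta)-f(x,\eta)=\sum_y\lambda_{xy}\eta(y)$ with $\lambda_{xy}\in\Lambda$. The profile $(\eta,\mathsf{ok},\xi)$, with $z(y,\mathsf{ok},x)=(0,0,\lambda_{xy})$, shows that $(1,0,f(x',\eta))\in E(F,\Gamma)$. So Rowena is flexible.

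At the pure profile $(\mathsf H,\mathsf T,x_0)$, Colin best responds and receives $1$. Taking $z=0$ shows that he is flexible too.

Every profile is now admissible. The midpoint of $u(\mathsf H,\mathsf T,x_0)=(-1,1,1)$ and $u(y,\mathsf{ok},x_0)\ge(1,0,0)$ is at least $\bar v$. Theorem 1(a) applies. ∎

### 4.3 The Reductions

**Theorem 2.** *From an integer polynomial $P$ one can compute three-player games $G_P$ and $G'_P$ with the following properties.*

*(a) $G_P$ has real algebraic payoffs, and it has constant-entropy equilibria if $P$ has a zero in positive integers.*

*(b) $G'_P$ has integer payoffs, and it has constant-entropy equilibria if $P$ has a rational zero.*

*In either case, if $P$ has no such zero, then for every $n$, players 1 and 2 each have average entropy exactly $n$ in every equilibrium of the $n$-stage game.*

*Proof.* By Proposition 2, it suffices to make witnesses exist exactly when the corresponding system of Lemma 2 is solvable. Let $m$ be the number of unknowns in that system.

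**(a)** Let $e_0=0$ and $e_k=3^k$ for $1\le k\le2m$. Put
$$D=2\cdot3^{2m}+1,\qquad\theta=2^{-1/D},\qquad\theta_k=\theta^{e_k}.$$
By Eisenstein's criterion $\theta$ has degree $D$. So the powers $\theta^e$ with $|e|\le3^{2m}$ are linearly independent over $\mathbb Q$. Let $L\ge3m+1$ be a power of two.

Take $Y=\{0,\dots,2m\}$. Paula's actions are $x_0$, the actions $\mathsf{test}_k$ for $0\le k\le2m$, and the actions $\mathsf{copy}_j$ for $1\le j\le m$. Set $f(\mathsf{test}_k,y)=\theta_k$ for all $y$, and $f=0$ on her other actions.

For $k\ge1$, abbreviate $t_k=L\eta(k)/\theta_k$. Impose
$$\xi(\mathsf{test}_k)=1/L\quad(0\le k\le 2m),\qquad L\,\xi(\mathsf{copy}_j)=t_j=t_{m+j}\le1\quad(1\le j\le m).$$
For each equation $\nu_j=1$, $\nu_j+\nu_k=\nu_l$ or $\nu_j\nu_k=\nu_l$ of the system, impose respectively
$$t_j=1,\qquad(t_j+t_k)t_l=t_jt_k,\qquad t_jt_k=t_l.$$
In each product, one factor is read from $\xi$ and the other from $\eta$, so these are valid constraints. For nonzero $t_j$, they say that the numbers $\nu_j=1/t_j$ solve the system.

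Given a solution in $\Lambda\cap[1,\infty)$, set $t_j=t_{m+j}=1/\nu_j$. Put the remaining probability on $0\in Y$ and on $x_0$. Then $\theta_0=1\in I(\eta)$, and $\theta_k=Lt_k^{-1}\eta(k)\in I(\eta)$ for $k\ge1$. So we have a witness.

Conversely, let $(\xi,\eta)$ be a witness. All the test actions lie in the support of $\xi$, so $\theta_0,\dots,\theta_{2m}\in I(\eta)$. The rational span $V$ of $I(\eta)$ has dimension at most $|Y|=2m+1$. Hence $\theta_0,\dots,\theta_{2m}$ form a basis of $V$.

For $j\le m$, both $t_j\theta_j$ and $t_j\theta_{m+j}$ lie in $V$. So $t_j$ is a rational combination of the powers $\theta^{e_k-e_j}$, and also of the powers $\theta^{e_l-e_{m+j}}$. A common exponent requires $e_k+e_{m+j}=e_l+e_j$. Comparing ternary digits gives $k=j$ and $l=m+j$, so the only common exponent is $0$. Thus $t_j$ is rational.

Since $L$ is a unit of $\Lambda$, we have $I(\eta)=\Lambda+\sum_{k\ge1}\Lambda t_k\theta_k$. Comparing coefficients of $\theta_j$ in the relation $\theta_j\in I(\eta)$ gives $1\in\Lambda t_j$. So $t_j\neq0$, and the numbers $\nu_j=1/t_j$ lie in $\Lambda\cap[1,\infty)$ and solve the system.

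**(b)** Take $Y=\{0,\dots,m\}$ and $L=2m+1$. Paula's actions are $x_0$, the actions $\mathsf{test}_k$ for $0\le k\le m$, and the actions $\mathsf{copy}_j$ for $1\le j\le m$. Set $f(\mathsf{test}_j,j)=1/3$ for $j\ge1$, and $f=0$ elsewhere. Impose
$$\xi(\mathsf{test}_k)=1/L,\qquad L\,\xi(\mathsf{copy}_j)=\eta(j),\qquad\eta(0)\le1/2.$$
Also impose that $\eta'=(\eta(1),\dots,\eta(m))$ solves the system, reading products as before.

A nonzero nonnegative rational solution can be scaled to an integer solution $\omega$. Let $\eta$ be proportional to $(1,3\omega_1,\dots,3\omega_m)$, and let $\xi$ be determined by the constraints. Then $\eta(0)\le1/4$ and $f(\mathsf{test}_j,\eta)=\omega_j\eta(0)\in I(\eta)$ for $j\ge1$. So we have a witness.

Conversely, a witness satisfies $\eta(j)/3\in I(\eta)$ for all $j\ge1$. In matrix form,
$$(\mathrm{Id}-3B)\,\eta'=3\eta(0)\lambda$$
for some matrix $B$ and vector $\lambda$ over $\Lambda$. The determinant of $\mathrm{Id}-3B$ lies in $1+3\Lambda$, and it is nonzero because $1/3\notin\Lambda$.

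So $\eta$ is $\eta(0)$ times a rational vector. Its entries sum to $1$, so it is rational. Since $\eta(0)\le1/2$, the solution $\eta'$ is nonzero.

All payoffs of this game are rational. Clearing denominators does not change its equilibria. ∎

**Corollary 1.** *For three-player games with real algebraic payoffs, the existence of constant-entropy equilibria is many-one equivalent to the halting problem. Moreover, no computable function of the game bounds the least valid constant $c$ whenever one exists.*

*Proof.* The property is recursively enumerable by Section 3, and hard by Theorem 2(a). Given a computable bound $c$, choose $n>c(G_P)$. Use Tarski's theorem to test whether some equilibrium of $G_P^n$ has a stage on its path that is not pennies. By Proposition 2, this would decide whether $P$ has a zero in positive integers. ∎

## 5 Intermediate Entropy for a Single Player

Parts (a) and (b) of Theorem 1 concern the players together. We now minimize the entropy of one player and let the others randomize freely.

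**Theorem 3.** *For every rational $\gamma\in(0,1/2]$ there is a five-player game $G$ with integer payoffs such that $G^n$ has an equilibrium with $H(\sigma_2)=O(n^\gamma)$, and every equilibrium of $G^n$ has $H_2^{\rm eff}(\sigma)\ge n^\gamma/16$.*

In this game Colin can avoid randomizing only while one of two other players tosses a coin. Keeping those two indifferent makes their continuation payoffs perform a random walk. Steering the walk back is costly to a fifth player, who can be repaid only in stages where Colin randomizes.

**The game.** Write $r=2-2\gamma=p/q$ with positive integers $p,q$, so that $1\le r<2$. Put $L=p+4$ and $M=L+1$. Rowena and Colin play the game of Section 4.1 with $b=0$ and
$$Y=\{0,\dots,p\}\cup\{(3,+),(3,-),(4,+),(4,-)\}.$$
Players 3 and 4 have actions $\{-1,0,1\}$. Player 5 has actions $\{0,1,\mathsf{exit}\}$, and $\mathsf{exit}$ always pays him $0$. With that exception, the payoffs of these three players are as follows.

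- If Rowena and Colin both play in $\{\mathsf H,\mathsf T\}$, then $u_3=M+a_4$, $\ u_4=M+a_3$ and $u_5=1$.
- If they play $(y,\mathsf{ok})$ with $y\in Y$, then $u_i=M+a_i+L(\mathbf 1_{y=(i,+)}-\mathbf 1_{y=(i,-)})$ for $i=3,4$, and $u_5=-L\,\mathbf 1_{y=p}$.
- Otherwise all three receive $0$.

All minmax values are $0$. With $\zeta=\alpha_5(1)$, the constraints are, for $i=3,4$ and $1\le j<p$,
$$\alpha_i(1)=\alpha_i(-1),\qquad\alpha_3(0)+\alpha_4(0)=1,\qquad\alpha_3(0)\alpha_4(0)=0,\qquad\alpha_5(\mathsf{exit})=0,$$
$$L\eta(1)=\zeta,\qquad\eta(j+1)=\zeta\eta(j),\qquad\eta(i,\pm)\le\eta(q).$$
Colin's payoffs are rational and can be scaled to integers without changing the equilibria.

The constraints give $L\eta(j)=\zeta^j$ for $1\le j\le p$. Put $\delta=\zeta^q$ and $d_i=L(\eta(i,+)-\eta(i,-))$. A checked stage then has the following form.

- One of players 3 and 4, the *mixer*, is uniform on $\pm1$, and the other plays $0$.
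- Action $a_i$ pays player $i\in\{3,4\}$ the expected amount $M+a_i+d_i$, where $|d_i|\le\delta$.
- Player 5 receives $-\delta^r$ in expectation.

Every choice of mixer, of $\delta\in[0,1]$ and of $d\in[-\delta,\delta]^2$ is possible.

*Proof of Theorem 3. Upper bound.* Norms are now Euclidean. Put
$$\rho_m=\sqrt{m+4},\qquad\delta_m=2/\rho_m\le1,\qquad K=2+\Big\lceil\sum_{m=1}^n\delta_m^r\Big\rceil=O(n^{1-r/2})=O(n^\gamma).$$
If $n\le K$, repeat a stage equilibrium. Otherwise we prescribe $n-K$ checked stages followed by $K$ pennies stages.

The players track a state $s=(s_3,s_4)$, initially $0$. We maintain $\|s\|\le\rho_m$ when $m$ checked stages remain. For $m\ge1$, set
$$\delta=\delta_m,\qquad d=\delta_ms/\rho_m,\qquad s'=s-d.$$
Label $\{3,4\}=\{i,j\}$ so that $|s'_i|\le|s'_j|$, and let $i$ be the mixer. Define $\kappa$ by $\kappa_i=1$ and $\kappa_j=-s'_i/s'_j$, with $\kappa_j=0$ if $s'=0$.

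After the mixer plays $a_i=\pm1$, the new state is $s'-a_i\kappa$. Since $\kappa\perp s'$ and $\|\kappa\|^2\le2$,
$$\|s'-a_i\kappa\|^2\le(\rho_m-\delta_m)^2+2\le\rho_m^2-1=\rho_{m-1}^2.$$

The final state has norm at most $2\le K$. In each of the last $K$ stages, Rowena and Colin play pennies and player 5 plays $0$. Players 3 and 4 mix so that $\mathbf Ea_4=s_3/K$ and $\mathbf Ea_3=s_4/K$. This is a stage equilibrium.

By induction on $m$, equations (1) hold with the continuation payoffs
$$\Big(0,\ 0,\ M(m+K)+s_3,\ M(m+K)+s_4,\ K-\sum_{l=1}^m\delta_l^r\Big).$$
Indeed, the change of state cancels the mixer's gain $a_i+d_i$ exactly, and it cancels the other player's gain $d_j$ in expectation.

Inequalities (2) hold in the checked stages as well. For Rowena and Colin this is Lemma 3. The stage payoffs of players 3 and 4 are at most $M+2\le M(m+K)-\rho_m$. Those of player 5 are at most $0$, and his continuation payoff is positive.

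If anyone leaves his support in a checked stage, then from that point Rowena mixes uniformly on $\{\mathsf H,\mathsf T\}$ and Colin plays a fixed $g\in\mathcal G$. This holds any single deviator to $0$, so we have an equilibrium. Along every history, Colin uses at most $K$ bits.

*Lower bound.* Since $b=0$, Lemmas 1 and 3 show by induction that Rowena and Colin receive $0$ in every equilibrium. So every stage on the path of an equilibrium $\sigma$ is either pennies or checked. The integer $K=H_2^{\rm eff}(\sigma)$ is the largest number of pennies stages along a history on the path.

Let $h_t$ be the random history after $t$ stages. Let $\varphi_t$ be the value of $\delta^r$ if stage $t$ is checked, and $0$ otherwise. It is determined by $h_{t-1}$.

Player 5 has nonnegative continuation payoffs and earns at most $1$ in a pennies stage. Hence $\mathbf E[\sum_{l\ge t}\varphi_l\mid h_{t-1}]\le K$. For $\Phi=\sum_t\varphi_t$, the usual energy estimate gives
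$$\mathbf E\Phi^2\le2\sum_t\mathbf E\Big[\varphi_t\sum_{l\ge t}\varphi_l\Big]\le2K\,\mathbf E\Phi\le2K^2.$$

For $i=3,4$, let $D_i=\sum_t\big(u_i(\sigma(h_{t-1}))-M\big)$. In absolute value, a pennies stage contributes at most $1$ and a checked stage at most $\varphi_t^{1/r}$. Hölder's inequality gives $|D_i|\le K+n^{1-1/r}\Phi^{1/r}$. By Jensen's inequality,
$$\mathbf ED_i^2\le2K^2+2n^{2-2/r}(2K^2)^{1/r}.\tag{6}$$

Now consider the martingale $Z^i_t=\mathbf E[D_i\mid h_t]$. Given $h_{t-1}$, it differs by a constant from player $i$'s continuation payoff at $h_t$.

Suppose $i$ is the mixer at stage $t$. By (1), the conditional means of that payoff given $a_i=1$ and given $a_i=-1$ differ by $2$. Each of these events has probability $1/2$, so $\operatorname{Var}(Z_t^i\mid h_{t-1})\ge1$.

At least $n-K$ stages are checked, and martingale increments are orthogonal. So $\operatorname{Var}D_3+\operatorname{Var}D_4\ge n-K$. Together with (6), this gives
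$$n\le K+4K^2+8n^{2-2/r}K^{2/r}.$$
Hence either $5K^2\ge n/2$ or $K^{2/r}\ge n^{2/r-1}/16$. In both cases $K\ge n^{1-r/2}/16=n^\gamma/16$. ∎

**Other growth rates.** We do not know which exponents between $1/2$ and $1$ occur, or how few players suffice for an intermediate rate.

## A The One-Stage Decomposition

*Proof of Lemma 1.* Playing one equilibrium and then another, whatever happened in the first, is an equilibrium. This gives $W_n+W_m\subseteq W_{n+m}$, and with Nash's theorem it gives $W_n\ne\emptyset$. A player who always plays a stage best response expects at least $0$ at each stage. So equilibrium payoffs are nonnegative.

The continuation of an equilibrium at a history on its path is an equilibrium, because a profitable deviation there would be profitable overall. At such a history each player is indifferent among the actions he uses, which is (1). Playing $a_i$ and then stage best responses yields at least $u_i(a_i,\alpha_{-i})$, which gives (2).

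Conversely, suppose (1) and (2) hold. Play $\alpha$, and follow each $a\in\operatorname{supp}\alpha$ by an equilibrium with payoff $z(a)$. If exactly one player leaves his support, the others hold him to $0$ at every later stage. A deviation by $i$ that begins inside his support yields at most $w_i$ by (1). One that begins outside it yields at most $w_i$ by (2). ∎

## B Diophantine Normal Forms

Both devices used here are classical. The three-squares condition appears in [Rob49]. The use of Pell's equation to homogenize a system is an argument of R. M. Robinson; see [Smo91].

*Proof of Lemma 2.* (a) For each unknown $\nu$ of $P$, add three unknowns and the equation
$$7\nu^2+2=(\nu'-1)^2+(\nu''-1)^2+(\nu'''-1)^2.$$
If $\nu$ is an integer, the left side is $1$, $2$ or $6$ modulo $8$. So the equation has a solution in positive integers.

If $\nu=k/2^e$ with $k$ odd and $e\ge1$, then $4^e(7\nu^2+2)\equiv7\pmod8$. After clearing denominators, a solution in $\Lambda$ would express some $4^s(8t+7)$ as a sum of three integer squares, which is impossible. So over $\Lambda\cap[1,\infty)$ the new equation says exactly that $\nu$ is an integer.

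In these equations and in $P=0$, move terms so that all coefficients are nonnegative, and add $1$ to both sides. Introduce an unknown equal to $1$, and one unknown for each intermediate sum and product. All their values lie in $\Lambda\cap[1,\infty)$. Equality of two unknowns is expressed by multiplication by $1$.

(b) Write each unknown of $P$ as a difference of two nonnegative unknowns. Reduce as above to equations of the three forms, now over the nonnegative rationals. Replace these respectively by
$$\omega_j\omega_0=\omega_0^2,\qquad(\omega_j+\omega_k)\omega_0=\omega_l\omega_0,\qquad\omega_j\omega_k=\omega_l\omega_0.$$
Add unknowns $\omega'$ and $\omega''$, the equation $\omega''^2-2\omega'^2=\omega_0^2$, and the inequalities $\omega_j\le\omega'$ for all $j\ge1$.

In a nonnegative rational solution with $\omega_0=0$, the irrationality of $\sqrt2$ gives $\omega'=\omega''=0$, and then all unknowns vanish. So a nonzero solution has $\omega_0>0$, and the numbers $\nu_j=\omega_j/\omega_0$ solve the original system.

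Conversely, given a solution $\nu$, take $\omega_0=1$ and $\omega_j=\nu_j$. Then let $(\omega'',\omega')$ be a sufficiently large solution of Pell's equation $\omega''^2-2\omega'^2=1$. ∎
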